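\documentclass{elsarticle}

\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \def\@oddfoot{}%
 \let\@evenfoot\@oddfoot}
\makeatother

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lang}{\mathbf{A}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\boole}[1]{\langle #1 \rangle_{\mathrm{b}}}
\DeclareMathOperator{\tp}{tp}

\begin{document}
\begin{frontmatter}

\title{Solving CSPs with the Patchwork Property by Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many formalisms for reasoning about time and space are infinite-domain
constraint satisfaction problems (CSPs) whose basic relations have the
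patchwork property. Dabrowski, Jonsson, Ordyniak \& Osipov
[{\em Artif.\ Intell.}\ 317, 2023] proved that CSP$(\Gamma)$ is
fixed-parameter tractable in the treewidth of the primal graph whenever
$\Gamma$ is a finite set of Boolean combinations of basic relations.
Here the basic relations must form a finite, jointly exhaustive and
pairwise disjoint language that has the patchwork property and a
decidable CSP. We give a simpler proof of this theorem under the same
assumptions. In place of dynamic programming over a nice tree
decomposition, we use a single rule that removes one variable from the
instance. Its correctness follows from one application of the patchwork
property, and is in fact equivalent to that property.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An instance of the constraint satisfaction problem CSP$(\Gamma)$ applies
relations from a language $\Gamma$ to tuples of variables, and asks
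whether all of these requirements can be met at once. Infinite domains
arise naturally when the variables stand for time intervals or regions
in space, as in Allen's Interval Algebra and RCC8. Such problems are
often NP-hard, which motivates the study of instances whose primal graph
has small treewidth~$w$.

Over a fixed finite domain, these instances can be solved by {\em variable
elimination}~\cite{BB,DP,Dechter}: pick a variable with at most $w$
neighbours, replace its constraints by the list of those assignments to
the neighbours that can be extended to it, and repeat. Over an infinite
domain, the lists may be infinite. Bodirsky \& Dalmau~\cite{BD} (for
$\omega$-categorical languages) and Huang et al.~\cite{HLR} (for binary
languages with an amalgamation property) used other methods to solve
instances of size $n$ in $n^{f(w)}$ time. Dabrowski et al.~\cite{DJOO}
then achieved $f(w)\cdot n^{O(1)}$ time for all finite languages of
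Boolean combinations of basic relations, provided that the basic
relations are finitely many, are jointly exhaustive and pairwise
disjoint, have a decidable CSP, and have the {\em patchwork property} of
Lutz \& Mili\v{c}i\'{c}~\cite{LM}. Fichte et al.~\cite{Fichte} recently
observed that this result carries over to maximising the number of
satisfied constraints.

The purpose of this article is to give a simpler proof of the theorem of
Dabrowski et al. Their proof defines certificates from disjunctive normal
forms, lifts the patchwork property to instances with certificates, and
passes to a nice tree decomposition. Each node gets a record describing
the certificates of the entire subinstance below it, and the records are
verified in both directions for introduce, forget and join nodes. We show
that variable elimination makes these steps unnecessary. We keep their
idea of storing sets of complete satisfiable instances on few variables,
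but we regard such a set as a {\em constraint} and put it back into the
instance. There is then no invariant relating it to the variables that
have already been processed. Neither is there a join step, since two
constraints on the same variables can simply coexist. The only thing left
to verify is that removing one variable does not change the answer, and
this is immediate from the definition of the patchwork property. The sole
external result in the proof is an algorithm for finding tree
decompositions, which the original proof needs as well.

The ingredients of our proof have earlier sources. The elimination scheme
is the adaptive consistency method of Dechter \& Pearl~\cite{DP}. Sioutis
et al.~\cite{SLL} applied variable elimination to binary qualitative
constraints for which weak composition distributes over non-empty
intersections, and patchwork has been combined with graph decompositions
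by, among others, Sioutis \& Koubarakis~\cite{SK} and Huang et
al.~\cite{HLR}. Replacing tuples of values by their types is the basis of
a reduction to finite-domain CSPs by Bodirsky \& Mottet~\cite{BM}.
Finally, the constraint that our rule produces is an example of what is
called a {\em cover} or {\em uniform interpolant} in automated
reasoning~\cite{GM}, where the connection with amalgamation is
known~\cite{CGGMR}. Our contribution is the observation that these ideas
give a short proof of the theorem in its full generality.

Section~\ref{sec:prelim} fixes the terminology, and
Section~\ref{sec:main} contains the proof. In
Section~\ref{sec:converse}, we show that our rule is correct only when
the patchwork property holds. We close with a brief discussion in
Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of~\cite{DJOO}, which we now recall.

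\subsection{Constraint Satisfaction}

A {\em constraint language} $\lang$ is a set of relations over a domain
$D$. It is {\em jointly exhaustive and pairwise disjoint} (JEPD) if, for
each arity $k$ that occurs in $\lang$, every tuple in $D^k$ belongs to
exactly one relation of $\lang$.\footnote{This is the form in which the
condition is used in~\cite[Sections~2.2 and~2.3]{DJOO}, to remove
negations and to make certificates complete.} We write $\boole{\lang}$
for the set of relations defined by Boolean combinations of atomic
formulas $R(x_1,\ldots,x_k)$ with $R\in\lang$. Equality is available only
if it belongs to $\lang$.

An instance $\inst=(V,C)$ of CSP$(\lang)$ consists of a finite set $V$ of
variables and a finite set $C$ of {\em constraints} $R(v_1,\ldots,v_k)$,
where $R\in\lang$ and $v_1,\ldots,v_k\in V$. The {\em scope} of this
constraint is the set $\{v_1,\ldots,v_k\}$, and an assignment
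$f\colon V\to D$ {\em satisfies} the constraint if
$(f(v_1),\ldots,f(v_k))\in R$. The task is to decide whether $\inst$ is
{\em satisfiable}, i.e.\ whether some assignment satisfies all of $C$.
For $S\subseteq V$, the {\em projection} $\inst[S]$ has variable set $S$
and retains the constraints whose scopes are contained in $S$. We call
$\inst$ {\em complete} if, for each arity $k$ that occurs in $\lang$, it
has a constraint on every tuple in $V^k$.

\subsection{Parameterized Complexity}

Two distinct variables are adjacent in the {\em primal graph} of an
instance if some scope contains both. A {\em tree decomposition} of a
graph is a rooted tree with a set $X(t)$ of vertices, called a {\em bag},
at each node $t$. Every edge must lie within a bag, and the nodes whose
bags contain any given vertex must form a non-empty subtree. The
{\em width} is the largest bag size minus one, and the {\em treewidth} of
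the graph is the least possible width. We say that a CSP is
{\em fixed-parameter tractable} (fpt) if it can be solved in
$f(w)\cdot n^{O(1)}$ time for a computable function $f$, where $n$ is the
size of the input and $w$ is the treewidth of the primal graph.

To {\em eliminate} a vertex from a graph is to make its neighbours
pairwise adjacent and then delete it. An {\em elimination ordering of
width $w$} lists the vertices so that, if they are eliminated in this
order, each has at most $w$ neighbours when its turn comes. The following
fact is standard (see e.g.~\cite{BK}); we include the argument for
completeness.

\begin{proposition}\label{prop:ordering}
Given a graph of size $n$ and treewidth $w$, an elimination ordering of
width $w$ can be computed in $2^{O(w^3)}\cdot n$ time.
\end{proposition}

\begin{proof}
Bodlaender's algorithm~\cite{Bodlaender} finds a tree decomposition of
width $w$ within this time. Let $t_v$ be the highest node whose bag
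contains $v$, and list the vertices by non-increasing depth of $t_v$.
Suppose that $v$ is first and that $u$ is a neighbour of $v$. Some bag
$X(s)$ contains both, and $t_v$ lies on the path from $s$ up to $t_u$, so
$u\in X(t_v)$. Hence $v$ has at most $w$ neighbours, and eliminating it
only adds edges within $X(t_v)$. Deleting $v$ from all bags thus gives a
tree decomposition of the new graph, with the same nodes $t_u$, and the
argument repeats.
\end{proof}

\section{The Elimination Algorithm}
\label{sec:main}

Throughout this section, $\lang$ is a finite JEPD language with domain
$D$. A {\em type} on a finite set $U$ is a complete satisfiable instance
of CSP$(\lang)$ with variable set~$U$.

\begin{definition}[Lutz \& Mili\v{c}i\'{c}~\cite{LM}]\label{def:pp}
The language $\lang$ has the {\em patchwork property} if, whenever $p$ is
a type on $U$, $q$ is a type on $W$ and $p[U\cap W]=q[U\cap W]$, some
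assignment $U\cup W\to D$ satisfies both $p$ and $q$.
\end{definition}

For $f\colon V\to D$, let $\tp(f)$ be the instance of CSP$(\lang)$ on $V$
that consists of all constraints satisfied by $f$. By JEPD, it has
exactly one constraint on each tuple whose length is an arity of $\lang$.
In particular, $\tp(f)$ and its projections are types. Any type $p$ on a
set $S\subseteq V$ has at least one constraint on each such tuple over
$S$, so
\begin{equation}\label{eq:type}
  f \text{ satisfies } p \quad\Longleftrightarrow\quad \tp(f)[S]=p.
\end{equation}

Our algorithm works with constraints that list the permitted types. A
{\em table} is a pair $(S,P)$, where the scope $S$ is a finite set of
variables and $P$ is a set of types on $S$. An assignment $f$ satisfies
it if $\tp(f)[S]\in P$. A {\em table instance} is an instance whose
constraints are tables.

Let $\inst=(V,C)$ be a table instance and let $v\in V$. Write $C_v$ for
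the set of tables whose scopes contain $v$, and $N$ for the set of
neighbours of $v$ in the primal graph. The table instance $\inst/v$ is
obtained by deleting $v$ and replacing $C_v$ with the single table
$(N,P_v)$, where
\[
  P_v=\{\,p[N] \mid p \text{ is a type on } N\cup\{v\} \text{ and }
  p[S]\in P \text{ for all } (S,P)\in C_v\,\}.
\]
The effect on the primal graph is precisely to eliminate $v$.

\begin{lemma}\label{lem:elim}
If $\lang$ has the patchwork property, then $\inst$ is satisfiable if and
only if $\inst/v$ is satisfiable.
\end{lemma}

\begin{proof}
If $f$ satisfies $\inst$, then the type $p=\tp(f)[N\cup\{v\}]$ witnesses
that $\tp(f)[N]\in P_v$. Thus, the restriction of $f$ to
$V\setminus\{v\}$ satisfies $\inst/v$.

Conversely, let $g$ satisfy $\inst/v$, and let $p$ be a type on
$N\cup\{v\}$ witnessing that $\tp(g)[N]\in P_v$. The types $p$ and
$\tp(g)$ agree on $N$, which is their set of common variables. By the
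patchwork property, some $h\colon V\to D$ satisfies both, so
\eqref{eq:type} gives
\[
  \tp(h)[N\cup\{v\}]=p \qquad\text{and}\qquad
  \tp(h)[V\setminus\{v\}]=\tp(g).
\]
The first equality shows that $h$ satisfies the tables in $C_v$, and the
second shows that it satisfies all other tables of $\inst$.
\end{proof}

The theorem follows by applying the lemma once for each variable.

\begin{theorem}[{Dabrowski et al.~\cite[Theorem~6]{DJOO}}]\label{thm:fpt}
Suppose that $\lang$ is a finite JEPD language, that $\lang$ has the
patchwork property, and that CSP$(\lang)$ is decidable. If
$\Gamma\subseteq\boole{\lang}$ is finite, then CSP$(\Gamma)$ is fpt with
respect to the treewidth of the primal graph.
\end{theorem}

\begin{proof}
Let $(V,C)$ be an instance of CSP$(\Gamma)$ of size $n$ and primal
treewidth $w$. A constraint with scope $S$ is a Boolean combination of
atomic formulas over $S$, and such an atomic formula is true under $f$
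exactly when it occurs in $\tp(f)[S]$. By evaluating the combination on
each type on $S$, we turn the constraint into an equivalent table with
the same scope. Since $\Gamma$ is finite, this takes constant time per
constraint.

Now compute the ordering from Proposition~\ref{prop:ordering} and, for
each variable $v$ in this order, replace the current table instance
$\inst$ by $\inst/v$. By Lemma~\ref{lem:elim}, the answer never changes.
At the end all scopes are empty. There is only one type on
$\varnothing$, so we accept if and only if $P\neq\varnothing$ for every
remaining table $(\varnothing,P)$.

It remains to bound the running time. There are finitely many complete
instances of CSP$(\lang)$ on a given set of variables, and we can list
the types by running the decision procedure for CSP$(\lang)$ on each of
them. Hence, there is a computable bound $\tau(m)$ on the time needed to
list the types on a set of at most $m$ variables. To compute $P_v$, we
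list the types on $N\cup\{v\}$, which has at most $w+1$ elements, and
look up their projections in the tables of $C_v$. A type on this set has
size polynomial in $w$, so with tables stored as tries the step takes
$\tau(w+1)\cdot\mathrm{poly}(w)\cdot(|C_v|+1)$ time. (To have $C_v$ at
hand, file each table under the earliest variable in its scope.) At most
$|C|+|V|$ tables are ever created, and each belongs to $C_v$ in at most
one step. All steps together therefore take
\begin{equation}\label{eq:time}
  \tau(w+1)\cdot\mathrm{poly}(w)\cdot n
\end{equation}
time, and CSP$(\Gamma)$ is fpt.
\end{proof}

One difference from the finite-domain case deserves attention: the
assignment $h$ in Lemma~\ref{lem:elim} need not extend $g$.

\begin{example}
The language $(\mathbb{Q};<,=,>)$ has the patchwork
property~\cite[Section~5.2]{DJOO}. So does $(\mathbb{N};<,=,>)$, which
has the same satisfiable instances. Eliminating $v$ from the constraints
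$a<v$ and $v<b$ gives a table equivalent to $a<b$. Over $\mathbb{N}$, its
solution $g(a)=0$, $g(b)=1$ leaves no room for $v$. However, $h(a)=0$,
$h(v)=1$, $h(b)=2$ has the same type on $\{a,b\}$ as $g$, so no table on
these two variables can tell the difference.
\end{example}

The explicit running times in~\cite[Corollary~7]{DJOO} can be read off
from~\eqref{eq:time}. As in that article, they do not include the time
for finding a decomposition.

\begin{corollary}\label{cor:times}
Let $\lang$ and $\Gamma$ be as in Theorem~\ref{thm:fpt}, and suppose that
the input includes a tree decomposition of the primal graph of width $w$.
Then CSP$(\Gamma)$ can be solved in
\begin{enumerate}
\item $2^{O(w^2)}\cdot n$ time if $\lang$ is binary and CSP$(\lang)$ is
  solvable in polynomial time, as for RCC5 and RCC8;
\item $2^{O(w\log w)}\cdot n$ time if $\lang$ consists of the basic
  relations of Allen's Interval Algebra, the Block Algebra of a fixed
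  dimension, or the Cardinal Direction Calculus.
\end{enumerate}
\end{corollary}

\begin{proof}
The ordering is obtained from the decomposition as in
Proposition~\ref{prop:ordering}, so it suffices to bound $\tau$. In the
first case, we test the $|\lang|^{m^2}$ ways of choosing one relation for
each ordered pair of $m$ variables, so $\tau(m)=2^{O(m^2)}$. In the
second case, a domain element is given by a fixed number $c$ of rational
coordinates, and the basic relations depend only on how coordinates
compare. Every type on $m$ variables is thus $\tp(f)$ for an assignment
$f$ with coordinates in $\{1,\ldots,cm\}$. There are at most $(cm)^{cm}$
such assignments, so $\tau(m)=2^{O(m\log m)}$.
\end{proof}

\section{Elimination Characterises Patchwork}
\label{sec:converse}

The proof of Theorem~\ref{thm:fpt} is now complete. We add the converse
of Lemma~\ref{lem:elim}, which explains why the lemma takes so little
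work.

\begin{proposition}\label{prop:converse}
Let $\lang$ be a finite JEPD language. Suppose that, for every table
instance $\inst$ and each of its variables $v$, satisfiability of
$\inst/v$ implies satisfiability of $\inst$. Then $\lang$ has the
patchwork property.
\end{proposition}

\begin{proof}
Take $p$ and $q$ as in Definition~\ref{def:pp}, and consider the instance
on $U\cup W$ with the two tables $(U,\{p\})$ and $(W,\{q\})$. Eliminating
the variables of $U\setminus W$ one at a time turns the first table into
$(U\cap W,\{p[U\cap W]\})$ and leaves the second unchanged. Any solution
of $q$ satisfies the resulting instance. Hence, the original instance has
a solution, and this assignment satisfies both $p$ and~$q$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For a finite JEPD language, the patchwork property says exactly that
variables can be eliminated at the level of types. Seen in this way, each
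assumption of Theorem~\ref{thm:fpt} has one job. JEPD and Boolean
definability turn constraints into tables, patchwork makes an elimination
step correct, finiteness and decidability make it computable, and
treewidth keeps it small.

The approach also has clear limits. By
Proposition~\ref{prop:converse}, a language without the patchwork
property calls for a different rule or a finer notion of type, such as
the one obtained by homogenisation in~\cite[Section~6]{DJOO}. Moreover,
our algorithm lists all types on up to $w+1$ variables, and there are
$2^{\Theta(w^2)}$ of these for RCC5 and RCC8~\cite[Section~4]{DJOO}. It
therefore has no bearing on the question, raised by Dabrowski et al., of
whether these two problems admit a better dependence on~$w$.

\end{document}
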